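# The Stein Dimension of the Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the regularization parameter of the group Lasso can be chosen from the data so that the fit beats least squares for every regression vector. The answer is governed by a number $d_*$, depending on the design and the blocks, which is read off the degrees of freedom formula. For every full rank design, an improvement of the James–Stein order is possible if and only if $d_*>2$. An explicit rule then achieves it without knowing the noise level. With one block, that is for ridge regression, no rule of any kind dominates least squares when $d_*\le 2$. With two blocks this converse fails: a rule that regularizes only on two thin slabs can dominate while $d_*$ is arbitrarily close to $1$.

## 1 Introduction

We observe $y\sim\mathcal N(\mu_0,\sigma^2 I_Q)$ with $\mu_0=X\beta_0$, where the design $X\in\mathbb R^{Q\times N}$ has rank $N<Q$. The least squares estimator $\tilde\beta$ has constant prediction risk $N\sigma^2$, and it serves as our benchmark.

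### 1.1 Group Lasso

Let $\mathcal B$ be a partition of $\{1,\dots,N\}$ into blocks. For $\lambda\ge0$, the group Lasso (Bakin, 1999; Yuan & Lin, 2006) is
$$
\hat\beta_\lambda(y)=\operatorname*{argmin}_{\beta\in\mathbb R^N}\ \tfrac12\|y-X\beta\|^2+\lambda\sum_{b\in\mathcal B}\|\beta_b\|,
\qquad \hat\mu_\lambda=X\hat\beta_\lambda .
$$
Block weights can be absorbed into $X$. Singleton blocks give the Lasso. A single block gives the same path of solutions as ridge regression.

### 1.2 Degrees of Freedom and Domination

For fixed $\lambda$, Vaiter et al. (2012) proved that
$$
\widehat{df}=\operatorname{tr}\big[X_I(X_I^TX_I+\lambda W)^{-1}X_I^T\big] \tag{1}
$$
is an unbiased estimate of the degrees of freedom. Here $I$ is the set of nonzero blocks, and $W$ is block diagonal, with $W_{bb}$ the projector orthogonal to $\hat\beta_b$ divided by $\|\hat\beta_b\|$. Their motivation is to select $\lambda$ from the data. We ask whether any such selection can be guaranteed to help.

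A *tuning rule* is a measurable map $y\mapsto\lambda(y)\in[0,\infty)$, which may depend on $X$ and $\sigma$. Our negative results hold, with the same proofs, for randomized rules. The *gain* of a rule is
$$
g(\mu_0)=N\sigma^2-\mathbb E\|\hat\mu_{\lambda(y)}(y)-\mu_0\|^2,\qquad \mu_0\in\operatorname{Im}X .
$$
The rule *dominates* least squares if $g\ge0$ and $g\not\equiv0$. It has a *Stein effect* if, for some $c>0$,
$$
g(\mu_0)\ge \frac{c\,\sigma^4}{\sigma^2+\|\mu_0\|^2}\qquad\text{for all }\mu_0 . \tag{2}
$$
This is the order achieved by the estimator of James & Stein (1961), whose gain is asymptotic to $(N-2)^2\sigma^4/\|\mu_0\|^2$ when $N\geq3$.

### 1.3 Previous Works

Formula (1) was extended to general designs and partly smooth penalties by Vaiter et al. (2014). Oracle inequalities for the group Lasso are proved by Lounici et al. (2011). These results do not compare a tuned fit with least squares uniformly in $\beta_0$.

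For orthonormal designs, Zhou & Hwang (2005) and Maruyama (2014) construct thresholding estimators that dominate least squares, by solving the differential inequality of Stein (1981). Hansen (2016) compares the risks of the Lasso and of James–Stein shrinkage. For correlated observations, conditions of the form "trace larger than twice the top eigenvalue" go back to Bock (1975). The closest work is Casella (1980), which gives necessary and sufficient conditions for minimaxity within a prescribed class of ridge estimators. We know of no criterion for the group Lasso with a general design, nor of one for ridge regression that covers all tuning rules.

Our negative results use sequences of priors, in the tradition of Blyth (1951) and Brown (1971). The critical directions defined below correspond to the singular vectors of Benning & Burger (2013). The monotonicity of the Rayleigh quotient along gradient flows is also known in that literature (Bungert & Burger, 2020).

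### 1.4 Contributions

Theorem 1 characterizes the designs and partitions for which a Stein effect is possible. Theorem 2 concerns domination with no prescribed rate. It settles the case of one block and exhibits a different phenomenon for two. Corollary 1 shows that the constant in Theorem 1 can be attained. These results are stated in Section 2 and proved in Section 3.

### 1.5 Notations

We set $A=(X^TX)^{-1}$ and write $A_{bb}$ for its diagonal blocks. The number of blocks is $|\mathcal B|$, and
$$
\Theta=\{\theta\in\mathbb R^N:\ \|\theta_b\|=1\text{ for all }b\in\mathcal B\}.
$$
Matrix norms are operator norms, $t_\pm=\max(\pm t,0)$, and $\Pi_K$ is the projection onto a convex set $K$. The positive constants $c,C$ may change from line to line.

## 2 Main results

### 2.1 Stein Dimension

**Definition 1.** A vector $\theta\in\Theta$ is *critical* if $(A\theta)_b=\nu_b\theta_b$ with $\nu_b\ge0$ for every $b$. Its dimension is
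$$
d(\theta)=1+\sum_{b:\,|b|\ge2}\frac{\operatorname{tr}A_{bb}-\theta_b^TA_{bb}\theta_b}{\nu_b}\in[1,\infty].
$$
The *Stein dimension* $d_*$ is the minimum of the continuous function $d$ over the compact set of critical vectors.

To interpret it, suppose that all $\nu_b>0$ and take $y=tXA\theta$ with $t>0$. Then $\hat\mu_\lambda=(1-\lambda/t)_+\,y$, and (1) gives
$$
N-\widehat{df}=(d(\theta)-1)\lambda/t+O(\lambda^2).
$$
A single orthonormal block of size $d(\theta)$ would lose degrees of freedom at the same rate.

**Proposition 1.** *Critical vectors exist, and $1\le d_*\le N-|\mathcal B|+1$. Moreover:*

1. *If $X_b^TX_{b'}=0$ for all $b\ne b'$, then $d_*=1+\sum_b(\operatorname{tr}A_{bb}/\|A_{bb}\|-1)$.*
2. *If all blocks have the same size and $X_b^TX_b=\mathrm{Id}$ for all $b$, then $d_*\ge1+(N-|\mathcal B|)/\|A\|$.*

**Theorem 1.** *A tuning rule with a Stein effect exists if and only if $d_*>2$. More precisely:*

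1. *If $d_*>2$, there are $M,\varepsilon,c>0$, depending only on $X$ and $\mathcal B$, such that*
$$
\lambda(y)=\varepsilon\,\|y-X\tilde\beta\|^2\ \frac{\big(\sum_b\|\tilde\beta_b\|\big)^M}{\|y\|^{M+1}} \tag{3}
$$
*satisfies (2) for every $\sigma>0$.*
2. *Every rule satisfies*
$$
\liminf_{\|\mu_0\|\to\infty}\|\mu_0\|^2g(\mu_0)\le(d_*-2)_+^2\,\sigma^4 .
$$
3. *If $d_*<2$ and no block is a singleton, every rule satisfies $\liminf_{\|\mu_0\|\to\infty}\|\mu_0\|^kg(\mu_0)\le0$ for all $k>0$.*

For instance, with orthonormalized blocks of equal size, a Stein effect is available as soon as the smallest eigenvalue of $X^TX$ exceeds $1/(N-|\mathcal B|)$.

### 2.2 Below the Threshold

Theorem 1 leaves room for domination with a smaller gain. Whether this happens depends on the block structure.

**Theorem 2.**

1. *Suppose there is a single block. Some rule dominates least squares if and only if $\operatorname{tr}A>2\|A\|$, that is, $d_*>2$.*
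2. *Suppose there are two mutually orthogonal blocks of size $5$, with $A_{bb}=\operatorname{diag}(a,1,1,1,1)$ and $a\ge1$, so that $d_*=1+8/a$. For every such $a$, some rule has $g(\mu_0)>0$ for all $\mu_0$.*

Item 1 applies to every way of tuning ridge regression, including cross-validation and empirical Bayes. Item 2 shows that "Stein effect" cannot be replaced by "domination" in Theorem 1. We do not characterize domination for all designs with several blocks and $d_*\le2$.

### 2.3 Block Soft Thresholding

**Corollary 1.** *If $X^TX=\mathrm{Id}$, then $d_*=N-|\mathcal B|+1$. When $N-|\mathcal B|\ge2$, the rule*
$$
\lambda=\min\Big\{\frac{(d_*-2)\sigma^2}{|\mathcal B|\,\bar z},\ \frac{\bar z}{2}\Big\},
\qquad \bar z=\sum_b\frac{|b|-1}{N-|\mathcal B|}\,\|X_b^Ty\|,
$$
*has a Stein effect. If the blocks have equal size, it attains the bound in item 2 of Theorem 1.*

## 3 Proofs

By scaling we take $\sigma=1$. We write $\mu$ for $\mu_0$ and identify $\operatorname{Im}X$ isometrically with $\mathbb R^N$. Then $z=X\tilde\beta\sim\mathcal N(\mu,\mathrm{Id})$. The residual $y-z$ is independent of $z$, and its law does not depend on $\mu$.

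Consider the norm $h(X\beta)=\sum_b\|\beta_b\|$ and its dual ball $K=\{p\in\operatorname{Im}X:\max_b\|X_b^Tp\|\le1\}$. The optimality conditions read
$$
\hat\mu_\lambda=z-r,\qquad r=\Pi_{\lambda K}(z)\in\lambda\,\partial h(\hat\mu_\lambda).
$$
In particular $\|r\|\le\min(\|z\|,C\lambda)$. Let $\Omega$ be the open cone of points $x=X\beta$ with no zero block. On $\Omega$, with $\theta_b=\beta_b/\|\beta_b\|$,
$$
\nabla h(x)=XA\theta,\qquad \Delta h(x)=\sum_b\frac{\operatorname{tr}A_{bb}-\theta_b^TA_{bb}\theta_b}{\|\beta_b\|}. \tag{4}
$$
We put $n=\nabla h/\|\nabla h\|$.

Expanding the square gives, for any rule,
$$
g(\mu)=\mathbb E_\mu\big[2\langle z-\mu,r\rangle-\|r\|^2\big]=2\operatorname{div}_\mu\mathbb E_\mu r-\mathbb E_\mu\|r\|^2. \tag{5}
$$
Hence, for every compactly supported $C^1$ function $F$,
$$
\int Fg\,d\mu=\int\mathbb E_\mu\big[-2\langle\nabla F(\mu),r\rangle-F(\mu)\|r\|^2\big]d\mu . \tag{6}
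$$

The next lemma collects what we need from the sensitivity analysis behind (1).

**Lemma 1.** *The map $(z,\lambda)\mapsto r$ is Lipschitz. For $z/\lambda$ outside a null set it is differentiable, the matrix $J=\partial_zr$ is symmetric with $0\preceq J\preceq\mathrm{Id}$, and $\lambda\,\partial_\lambda r=(\mathrm{Id}-J)r$. At such points:*

- *if $\hat\mu_\lambda\notin\Omega$, then $\operatorname{tr}J\ge1$;*
- *if $\hat\mu_\lambda\in\Omega$, then $J=H(\mathrm{Id}+H)^{-1}$ with $H=\lambda\nabla^2h(\hat\mu_\lambda)$.*

*Proof.* We have $r=\lambda\Pi_K(z/\lambda)$, and $\Pi_K$ is the $1$-Lipschitz gradient of a convex function. This gives differentiability almost everywhere, the bounds on $J$, and $\lambda\partial_\lambda r=r-Jz$. A projection is constant along normal rays, so $J(z-r)=0$. This proves the formula for $\partial_\lambda r$, which is therefore bounded.

The Lipschitz map $z\mapsto\hat\beta_b$ has zero derivative almost everywhere on its zero set, so $\mathrm{Id}-J$ is singular there. The last claim follows by differentiating $z=\hat\mu_\lambda+\lambda\nabla h(\hat\mu_\lambda)$. ∎

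### 3.1 Proof of Proposition 1

Let $\theta$ maximize $\theta^TA\theta$ over $\Theta$. Then $(A\theta)_b=\nu_b\theta_b$ for some reals $\nu_b$. Replacing $\theta_b$ by another unit vector $\theta_b+w$ changes the objective by $w^TA_{bb}w-\nu_b\|w\|^2\le0$. The lines spanned by such $w$ are dense, so $A_{bb}\preceq\nu_b\mathrm{Id}$. Thus $\theta$ is critical, and block $b$ contributes at most $|b|-1$ to $d(\theta)$.

In item 1, $A$ is block diagonal. So $\theta$ is critical exactly when each $\theta_b$ is an eigenvector of $A_{bb}$, and the top eigenvalues minimize $d$.

In item 2, $A_{bb}\succeq(X_b^TX_b)^{-1}=\mathrm{Id}$, and every critical vector satisfies $\sum_b\nu_b=\theta^TA\theta\le|\mathcal B|\,\|A\|$. We conclude with $\sum_b1/\nu_b\ge|\mathcal B|^2/\sum_b\nu_b$. ∎

### 3.2 Proof of Theorem 1

Let $L=1+\max_{\|x\|=1}h(x)$.

**Lemma 2.** *If $d_*>2$, there are $M\ge1$ and $c_0>0$ such that, for all $x\in\Omega$,*
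$$
\min\Big(\Delta h(x),\frac L{\|x\|}\Big)+M\frac{\|\nabla h(x)\|^2}{h(x)}-(M+1)\frac{h(x)}{\|x\|^2}\ge\frac{c_0}{\|x\|}.
$$

*Proof.* By homogeneity let $\|x\|=1$. Since $\langle\nabla h(x),x\rangle=h(x)$, the left side equals
$$
\min(\Delta h,L)-h+M\|\nabla h-hx\|^2/h .
$$
Suppose this is less than $1/j$ for $M=j$ at some point $x_j=X\beta^j$, for every $j$. Along a subsequence, $\beta^j\to\beta$ and the normalized blocks converge to some $\theta\in\Theta$. Put $x=X\beta$.

We must have $\nabla h(x_j)-h(x_j)x_j\to0$, so $A\theta=h(x)\beta$ by (4). Thus $\theta$ is critical with $\nu_b=h(x)\|\beta_b\|$. By (4) again, $\Delta h(x_j)\to(d(\theta)-1)h(x)>h(x)$, the limit being possibly infinite. Since also $L>h(x)$, this is a contradiction. ∎

We now (**1.**) verify Stein's inequality for the rule (3), (**2.**) derive a Hardy inequality along the gradient lines of $h$, and (**3.**) apply (6) on a long tube around a critical ray.

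**1.** Condition on $s=\|y-z\|>0$, so that $\lambda=\varepsilon s^2h(z)^M(s^2+\|z\|^2)^{-(M+1)/2}$, with $M$ from Lemma 2. With constants independent of $\varepsilon$, $s$ and $z$,
$$
\lambda\le C\varepsilon\min(\|z\|,\,s^2/\|z\|),\qquad \|\nabla\log\lambda\|\le C/\|z\| .
$$
Hence $\lambda$ and $r$ are Lipschitz in $z$. The map $z\mapsto z/\lambda(z)$ is smooth on $\Omega$, and its Jacobian determinant $\lambda^{-N}(1-\langle z,\nabla\log\lambda\rangle)$ vanishes on at most one sphere. So Lemma 1 applies for almost every $z$, and
$$
\operatorname{div}r=\operatorname{tr}J+\langle\nabla\log\lambda,(\mathrm{Id}-J)r\rangle\ge(1-C\varepsilon)\operatorname{tr}J+\langle\nabla\log\lambda,r\rangle .
$$

Let $x=z-r$. If $x\notin\Omega$, the right side is at least $1-C\varepsilon$. If $x\in\Omega$, then $r=\lambda p$ with $p=\nabla h(x)$, and
$$
\operatorname{tr}J\ge\frac{\lambda\Delta h(x)}{1+\lambda\Delta h(x)}\ge(1-C\varepsilon)\,\lambda\min\Big(\Delta h(x),\frac L{\|x\|}\Big).
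$$
Monotonicity of $\nabla h$ and $z-x=\lambda p$ give $\langle\nabla h(z),p\rangle\ge\|p\|^2$. Also $\langle z,p\rangle\le h(z)$, because $p\in K$. Therefore
$$
\langle\nabla\log\lambda,p\rangle\ge M\frac{\|p\|^2}{h(z)}-(M+1)\frac{h(z)}{\|z\|^2}.
$$
Replacing $z$ by $x$ on the right costs at most $C\varepsilon/\|z\|$, since $\|z-x\|\le C\varepsilon\|z\|$. By Lemma 2, for small $\varepsilon$ we obtain in both cases $2\operatorname{div}r\ge c_0\lambda/\|z\|$.

On the other hand, $\|r\|^2\le C\varepsilon s^2\lambda/\|z\|$. The ratio $\lambda/s^2$ decreases in $s$, so Chebyshev's association inequality, under the law of $s$ weighted by $s^2$, gives
$$
\mathbb E[s^2\lambda\mid z]\le\frac{\mathbb Es^4}{\mathbb Es^2}\,\mathbb E[\lambda\mid z]=(Q-N+2)\,\mathbb E[\lambda\mid z].
$$
For small $\varepsilon$, (5) and Stein's lemma now yield
$$
g(\mu)=\mathbb E\big[2\operatorname{div}r-\|r\|^2\big]\ge\tfrac{c_0}2\,\mathbb E\big[\lambda/\|z\|\big].
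$$
The event $\{1\le s\le2,\ \|z\|\ge1,\ \|z-\mu\|\le3\}$ has probability bounded below uniformly in $\mu$. On it, $\lambda/\|z\|\ge c\varepsilon/(1+\|\mu\|^2)$. This proves (2). Since (3) is homogeneous of degree one in $y$, the same rule works for every $\sigma$.

**2.** Suppose $g(\mu)\ge\gamma/\|\mu\|^2$ for all large $\mu$, with $\gamma>0$. Let $f\ge0$ be $C^1$ with compact support in $\Omega$, and apply (6) to $F(\mu)=f(\mu/R)^2$. Maximizing over $\|r\|$ bounds the bracket in (6) by
$$
4R^{-2}\big\langle\nabla f(\mu/R),\,r/\|r\|\big\rangle_-^2 ,
$$
read as $0$ when $r=0$.

For large $R$ we have $g\ge0$ on the support of $F$, so there $\mathbb P_\mu(\|\hat\mu_\lambda-\mu\|>\sqrt R)\le N/R$. Outside this event $\hat\mu_\lambda\in\Omega$, and if $r\neq0$ then $r/\|r\|=n(\hat\mu_\lambda)=n(\mu)+o(1)$ uniformly. Dividing (6) by $R^{N-2}$ and letting $R\to\infty$ gives
$$
\gamma\int\frac{f^2}{\|x\|^2}\,dx\le4\int\langle\nabla f,n\rangle_-^2\,dx . \tag{7}
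$$

Let $\theta$ be critical with $d(\theta)=d_*$, and put $p=XA\theta$. For $\alpha>0$ and $t>0$ set $\beta_b(t)=(\nu_bt+\alpha)\theta_b$. By (4), $x(t)=X\beta(t)$ lies in $\Omega$ and solves $\dot x=\nabla h(x)=p$.

Around a compact piece of this trajectory, use flow coordinates $(t,\xi)$, where $\xi$ ranges over a small transversal. By Liouville's formula, the volume element along the trajectory is proportional to $\exp\int^t\Delta h(x(t'))\,dt'$. In (7) take $f=\psi(t)\chi(\xi)$ and let $\chi^2$ concentrate on the trajectory. Then let $\alpha\to0$, so that $\|x(t)\|\to t\|p\|$ and $\Delta h(x(t))\to(d_*-1)/t$. We obtain
$$
\gamma\int_0^\infty\psi^2\,t^{d_*-3}dt\le4\int_0^\infty(\psi')_-^2\,t^{d_*-1}dt
$$
for all nonnegative $\psi\in C_c^1(0,\infty)$.

If $d_*\ge2$, take $\psi=t^{1-d_*/2}\eta(T^{-1}\log t)$ for a fixed bump $\eta\geq0$. Letting $T\to\infty$ gives $\gamma\le(d_*-2)^2$.

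If $d_*<2$, let $\psi$ increase to $1$ on $(0,1]$, equal $1$ on $[1,T]$, and decrease to $0$ on $[T,2T]$ with slope $O(1/T)$. The right side is $O(T^{d_*-2})$, which contradicts $\gamma>0$.

**3.** Take $\theta$ and $p$ as in step 2. As $d_*$ is finite and no block is a singleton, all $\nu_b$ are positive. So $p\in\Omega$, $\nabla h(p)=p$, and $\nabla^2h(p)\succeq0$ has trace $d_*-1<1$. A second order expansion then shows that $p/\|p\|$ is a strict local maximum of $h$ on the unit sphere.

Along the flow of $v=\nabla h/\|\nabla h\|^2$, the norm $h$ grows at unit speed, and $h(x)/\|x\|$ is nondecreasing because $h(x)\le\|\nabla h(x)\|\,\|x\|$. Hence $p$ has arbitrarily narrow conic neighborhoods that are forward invariant. Since $\nabla^2h(p)p=0$, we have $h\operatorname{div}v=d_*-1$ at $p$. Fix such a neighborhood on which $\operatorname{div}v\le\rho/h$, with $0<\rho<1$.

For large $R$, let $p_R=Rp/h(p)$. Let $\mathcal T$ be the union of the forward trajectories issued from $\{h=R,\ \|x-p_R\|<R^{3/4}\}$, and let $\xi(x)$ be the starting point of the trajectory through $x\in\mathcal T$. Fix an integer $B\ge2$ and put $T=R^B$. Liouville's formula gives
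$$
\operatorname{vol}(\mathcal T\cap\{h\le2T\})\le CR^NT^{1+\rho}.
$$
If $h(x)=h(x')$, convexity gives $\langle x-x',v(x)-v(x')\rangle\ge0$, so distances between trajectories are nondecreasing. Together with $D\xi\,n=0$, this shows $\|D\xi\|\le1$.

Define, on $\mathcal T$,
$$
f=\psi(h)\,\chi\Big(\frac{\|\xi-p_R\|}{\sqrt R\,\log h}\Big).
$$
Here $\chi$ is smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The smooth function $\psi$ rises from $0$ to $1$ on $[R,2R]$ with slope $O(1/R)$, equals $1$ on $[2R,T]$, and falls to $0$ on $[T,2T]$ with slope $O(1/T)$. Extended by zero, $f$ is $C^1$ and $\|\nabla f\|\le C/\sqrt R$.

Apply (6) with $F=f^q$ and $q=4B$. With $e=r/\|r\|$, the bracket $Y$ in (6) satisfies $Y\le q^2f^{q-2}\langle\nabla f,e\rangle_-^2$. There are three cases.

- If $\|r\|>1$, then $Y>0$ forces $f<2q\|\nabla f\|$. Hence $Y\le CR^{-q/2}=CT^{-2}$.
- The event $\|z-\mu\|>R^{1/4}$ has probability $O(T^{-2})$, and $Y\le C$ on it.
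- Otherwise $e=n(\mu)+O(R^{1/4}/h(\mu))$. In direction $e$, the derivative of $\xi$ is $O(R^{1/4}/h)$, while that of $\sqrt R\log h$ is at least $c\sqrt R/h$. The argument of $\chi$ is at least $1$ wherever $\chi'\ne0$, so the factor $\chi$ is nondecreasing in direction $e$. Only the decrease of $\psi$ contributes, and $Y\le CT^{-2}$.

Therefore $\int Fg\le CR^{N-B(1-\rho)}$, with $C$ independent of $R$. But $F=1$ on the unit ball around $3p_R$, since backward trajectories from this ball stay within a bounded distance of the ray. If $g(\mu)\ge c\|\mu\|^{-k}$ for all large $\mu$, then $\int Fg\ge cR^{-k}$. This is impossible once $B(1-\rho)>N+k$. ∎

### 3.3 Proof of Theorem 2

In both items there are orthonormal coordinates in which $\lambda K$ is the product over blocks of the ellipsoids $\sum_{i\in b}r_i^2/a_i\le\lambda^2$, where the $a_i$ are the eigenvalues of $A$. Within a block,
$$
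r_i=\kappa_iz_i,\qquad \kappa_i=\frac{a_i}{a_i+\tau}. \tag{8}
$$
The multiplier $\tau\in[0,\infty]$ of the block is nondecreasing in each $|z_i|$, and the constraint is saturated when $\tau>0$. We prove item 1 by (**1.**) building a family of priors and (**2.**) passing to the limit. We prove item 2 by (**3.**) analyzing a rule supported on one slab and (**4.**) mixing two such rules.

**1.** Sufficiency in item 1 follows from Theorem 1. For necessity, rescale so that $a_1=1=\max_ia_i$. Assume $d_*=\sum_ia_i\le2$ and $g\ge0$. We show that $r=0$ almost surely, so that $g\equiv0$.

Let $m$ be the standard Gaussian convolution of a finite positive measure with finite second moment. Integrating (5) against this measure gives
$$
\mathbb E\int m\|r\|^2dz\le-2\,\mathbb E\int\langle\nabla m,r\rangle\,dz, \tag{9}
$$
where $\mathbb E$ now averages over the residual only.

For an integer $j\ge3$ and $Z\sim\mathcal N(0,1)$, set
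$$
P(u)=\frac{\mathbb E(u/\sqrt2+Z)^{2j}}{\mathbb EZ^{2j}}=\sum_{k=0}^j\frac{j!}{(j-k)!}\,\frac{u^{2k}}{(2k)!},\qquad D(u)=\frac{uP'(u)}{P(u)} .
$$
The coefficients are nonnegative, so $P$ and $D$ increase with $|u|$. Put $\xi_t=e^{t/2}/\sqrt j$ for $t\geq0$. Comparing coefficients gives, with $c$ independent of $j$,
$$
c\,e^{3t}\le P(\xi_t)\le\cosh(e^{t/2}),\qquad D(\xi_t)\le e^t. \tag{10}
$$
With $V=4/\min_ia_i$ and $T\ge2$, define
$$
G_t(z)=\exp\Big(-\sum_i\frac{z_i^2}{2Ve^{2a_it}}\Big),\qquad w_t=P(\xi_t)^{-2},\qquad \eta_t=1-t/T,
$$
$$
m(z)=P(z_1)\int_0^T\eta_t^2\,w_t\,G_t(z)\,dt .
$$

This $m$ is allowed in (9). Indeed, the factors with $i\ge2$ are Gaussian with variance above $1$. For the first factor, let $U=Ve^{2t}$ and $1/U_0=1/2+1/U$, so that $1<U_0<U$. By Gaussian conditioning, $P(u)e^{-u^2/(2U)}$ is proportional to the convolution of $\mathcal N(0,U_0)$ with $u^{2j}e^{-u^2/(2(U-U_0))}$.

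By (10), we also have $m\ge cG_0$ with $c$ independent of $j$ and $T$.

**2.** Let $\mathcal L=\sum_ia_iz_i\partial_i$. For $i\ge2$ we have $0\le\kappa_i-a_i\kappa_1\le\kappa_i^2/a_i$ and $0\le-z_i\partial_im\le z_i^2m/V$. Hence
$$
-\langle\nabla m,r\rangle\le-\kappa_1\mathcal Lm+\tfrac14m\|r\|^2 .
$$
Since $\mathcal LG_t=-\partial_tG_t$ and $w_t'=-D(\xi_t)w_t$, integration by parts in $t$ gives
$$
\mathcal Lm=P(z_1)\Big\{w_0G_0+\int_0^T\Big[\big(D(z_1)-D(\xi_t)\big)\eta_t^2-\frac{2\eta_t}T\Big]w_tG_t\,dt\Big\}.
$$
Writing $\mathcal E=\mathbb E\int m\|r\|^2dz<\infty$, we deduce from (9) that
$$
\mathcal E\le\mathbb E\int_0^T\!\!\int\kappa_1\Big[4D(\xi_t)\mathbf 1_{|z_1|\le\xi_t}+\frac{8\eta_t}T\Big]P(z_1)\,w_tG_t\,dz\,dt .
$$

The integral of $G_t$ over $z_2,\dots,z_N$ is at most $Ce^{(d_*-1)t}\le Ce^t$. By $\kappa_1\le1$ and (10), the first term in the bracket contributes at most
$$
C\int_0^\infty\frac{D(\xi_t)\,\xi_t\,e^t}{P(\xi_t)}\,dt\le\frac C{\sqrt j}.
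$$
For the second term, note that $w_t\le C_je^{-2jt}$. The region $|z_1|\le1$ therefore contributes at most $C_j/T$. On $|z_1|>1$ we use $\kappa_1\le\|r\|/|z_1|$, which gives
$$
\frac{8\kappa_1\eta_t}T\le\frac12\eta_t^2\|r\|^2+\frac{32}{T^2z_1^2}.
$$
Moreover, $w_t\int_{|z_1|>1}P(z_1)z_1^{-2}G_t\,dz\le C_je^{(d_*-2)t}\le C_j$. So this region contributes at most $\mathcal E/2+C_j/T$. Altogether,
$$
\mathbb E\int G_0\|r\|^2dz\le C\mathcal E\le C/\sqrt j+C_j/T .
$$
Letting $T\to\infty$ and then $j\to\infty$ proves item 1.

**3.** We turn to item 2. Constants now depend only on $a$. Fix a block $b$ and write $z=(u,w)$, where $u$ is the coordinate of $b$ with eigenvalue $a$ and $w\in\mathbb R^9$. Split $\mu=(\mu_u,\mu_w)$ likewise. For small $\varepsilon>0$ set
$$
\omega=\Big(1+\sum_iw_i^2/a_i\Big)^{1/2},\qquad \delta=\varepsilon/\omega,\qquad \lambda^{(b)}=\delta\,\mathbf 1_{|u|\le\delta},
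$$
and let $g_b$ be the gain of the rule $\lambda^{(b)}$.

In (5), substitute $u=v\delta(w)$ with $v\in[-1,1]$, and apply Stein's lemma in $w$ for fixed $v$. The vector field involved is Lipschitz. Lemma 1 applies almost everywhere, since $z/\delta=(v,w/\delta)$ and $w\mapsto w/\delta$ is a diffeomorphism. With $\varphi$ the standard normal density, $e_u$ the unit vector of the coordinate $u$, and $\ell=(0,\nabla\log\delta)$, we find
$$
g_b(\mu)=\int_{-1}^1\mathbb E_w\big[\delta\,\varphi(u-\mu_u)\,S\big]dv, \tag{11}
$$
where
$$
\begin{aligned}
S={}&2(\operatorname{tr}J-J_{uu})+4\langle\ell,r\rangle+2\langle\ell,J(ue_u-r)\rangle\\
&+2(u-\mu_u)\big(r_u-u\langle\ell,r\rangle\big)-\|r\|^2 .
\end{aligned}
$$

Let $\kappa=1/(1+\tau)$ be the common factor (8) of the four other coordinates of $b$. On these coordinates $J$ is positive semidefinite and differs from $\kappa\,\mathrm{Id}$ by a matrix of rank at most one. Hence $\operatorname{tr}J-J_{uu}\ge3\kappa$. By (8) and the monotonicity of $\tau$, we have $|r_u|\le a\kappa|u|$ and $J_{uu}\le a\kappa$. In particular $\|J\|\le C(\operatorname{tr}J-J_{uu})$.

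Next, $\kappa\ge\delta/\omega$ provided $a\varepsilon^2\le1$. This is clear if $\tau=0$. If $\tau>0$, saturation gives $\delta^2=\sum_{i\in b}r_i^2/a_i\le\kappa^2\omega^2$.

Finally $\sum_ir_i^2/a_i\le2\delta^2$ over both blocks. So $\|r\|^2\le2a\varepsilon\kappa$, and Cauchy–Schwarz gives $|\langle\ell,r\rangle|\le\sqrt2\,\delta/\omega\le\sqrt2\,\kappa$. Using also $\|\ell\|\le1$ and $\|ue_u-r\|\le C\varepsilon$, we conclude that for small $\varepsilon$
$$
S\ge\kappa\big(6-4\sqrt2-C\varepsilon-C_0\delta|\mu_u|\big)\ge\kappa\big(\tfrac14-C_0\delta|\mu_u|\big). \tag{12}
$$

**4.** Choose one of the two blocks with a fair coin and use the corresponding rule. The sign of $\langle y,e_0\rangle$, for a fixed unit vector $e_0\perp\operatorname{Im}X$, serves as the coin. The resulting gain is $g=(g_1+g_2)/2$.

By (12), $S<0$ requires $\omega<4C_0\varepsilon\|\mu\|$. This is impossible unless $\|\mu\|>1/(4C_0\varepsilon)$, and it forces $\|z\|\le C\varepsilon\|\mu\|$. On this set $\delta S\ge-C\varepsilon^2\|\mu\|$. So for small $\varepsilon$, the negative part of the integrand in (11) contributes, for either block, at most
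$$
C\varepsilon^2\|\mu\|^{10}e^{-\|\mu\|^2/3}\ \mathbf 1_{\|\mu\|>1/(4C_0\varepsilon)} .
$$

Now take the block with the smaller $|\mu_u|$, so that $|\mu_u|\le\|\mu_w\|$ and $\mu_u^2\le\|\mu\|^2/2$. On the ball $\|w-\mu_w\|\le1$, the quantity $\omega$ is comparable to $1+\|\mu\|$. Hence $\delta|\mu_u|\le C\varepsilon$ and $S\ge\kappa/8\ge\varepsilon/(8\omega^2)$ there. This ball contributes to (11) at least
$$
c\,\varepsilon^2(1+\|\mu\|)^{-3}e^{-\|\mu\|^2/4-\|\mu\|}.
$$
Since $1/4<1/3$, for small $\varepsilon$ this exceeds the sum of the two negative parts at every $\mu$. Thus $g>0$ everywhere. ∎

### 3.4 Proof of Corollary 1

The value of $d_*$ follows from Proposition 1. In the basis formed by the columns of $X$, we have $r_b=\min(\lambda,t_b)\,z_b/t_b$ with $t_b=\|z_b\|$. The rule is Lipschitz, and almost everywhere
$$
\operatorname{div}r=\sum_b\Big[(|b|-1)\min(1,\lambda/t_b)+\partial_{t_b}\min(\lambda,t_b)\Big].
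$$
Put $\kappa=\lambda/\bar z\le1/2$. Then $\min(1,\lambda/t)\ge\kappa(2-t/\bar z)$ for all $t>0$, so the first terms sum to at least $(d_*-1)\kappa$. The second term of block $b$ is at least $-\kappa(|b|-1)/(d_*-1)$. Hence $\operatorname{div}r\ge(d_*-2)\kappa$.

Since $\|r\|^2\le|\mathcal B|\lambda^2\le(d_*-2)\kappa$, Stein's lemma gives
$$
g(\mu)\ge(d_*-2)\ \mathbb E\min\Big\{\frac{d_*-2}{|\mathcal B|\,\bar z^2},\ \frac12\Big\}.
$$
As $\bar z\le\|z\|$, this implies (2). For blocks of equal size, $|\mathcal B|\,\bar z^2\le\|z\|^2$, and Fatou's lemma yields $\liminf\|\mu\|^2g(\mu)\ge(d_*-2)^2$. ∎
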